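# Attention Sinks under Joint Training: Sharp Dynamics of Mutual Reinforcement in the Bigram-Backcopy Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2024a) attribute *attention sinks* and *value-state drains* to a feedback loop between the attention logits and the value state of the first token. Their main theorem, for the Bigram-Backcopy (BB) task, follows each of these variables while the other is frozen. It also fixes the token counts of the context and omits the backcopy loss.

We analyze the same model with all four parameter blocks trained together on the exact population loss. Gradient flow solves the task from arbitrary sink logits and value states, provided the initial backcopy logit is large enough. Every trajectory that solves the task obeys the same laws. The sink logits equal $\frac12\log t+\log\log t$ plus explicit constants and a vanishing error. The sink value decays at the exact rate $t^{-1/2}$. The excess risk is asymptotic to $5K/(4t)$, where $K$ is the number of non-trigger tokens. We also determine the limit of the joint flow on the original fixed-count loss from every initialization. There the feedback stops at a finite logit, so fluctuation of the context is what sustains the sink. Finally, we show that the full problem needs some condition on the initialization.

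## 1 Introduction

Two anomalies tend to occur together in trained transformers:

- **Attention sinks** (Xiao et al., 2023): many heads put most of their attention on the initial token $\langle s\rangle$.
- **Value-state drains** (Guo et al., 2024b): in those heads, the value state of $\langle s\rangle$ is unusually small.

Guo et al. (2024a) reproduce both on the BB task and propose that each reinforces the other. Their model has sink logits $\alpha$, a sink value $\beta$, token values $\xi$, and a backcopy logit $\lambda$. Their Theorem 2 makes three statements about a simplified loss. With $\beta$ frozen at a constant vector, $\alpha_v=\frac12\log t+O(1)$. With $\alpha$ frozen at a constant vector, $\beta$ converges. Finally, a family of points with equal sink logits minimizes the loss. The theorem does not describe a trajectory on which $\alpha$ and $\beta$ both move, which is the situation the proposed mechanism concerns.

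This paper describes those trajectories. The contributions are as follows.

1. In Section 2.1, we train $(\alpha,\beta,\xi,\lambda)$ jointly, with random contexts and with the backcopy loss. We prove convergence and find the asymptotics of every parameter, including the constants (Theorem 1).
2. In Section 2.2, we freeze $\xi$ and drop the backcopy loss, as Guo et al. do, and treat every initialization of $(\alpha,\beta)$. The sink logits diverge when the counts fluctuate and converge when the counts are fixed (Theorem 2).
3. In Section 2.3, we give a BB task on which full training fails from the origin and from an open set of initializations (Proposition 3).

| Result | Trained | Counts | Sink logit $\alpha_v$ | Centered sink value |
|---|---|---|---|---|
| Guo et al., Thm. 2(a) | $\alpha$ | fixed | $\frac12\log t+O(1)$ | frozen |
| Guo et al., Thm. 2(b) | $\beta$ | fixed | frozen | nonzero limit |
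| Theorem 2(b) | $\alpha,\beta$ | fixed | explicit finite limit | explicit nonzero limit |
| Theorem 2(a) | $\alpha,\beta$ | random | $\frac12\log t+c_v+o(1)$ | $\sim\gamma^\star/\sqrt t$ |
| Theorem 1 | $\alpha,\beta,\xi,\lambda$ | random | $\frac12\log t+\log\log t+c_v+o(1)$ | $\sim\gamma^\star/\sqrt t$ |

*Table 1: Long-time behavior of the sink. The constants $c_v$ and $\gamma^\star$ are explicit and differ between the last two rows.*

### 1.1 Related work

Bondarenko et al. (2023) interpret sinks as a way for a head to do nothing, and Gu et al. (2024) study empirically when they appear. Ran-Milo (2026) and Súkeník et al. (2026) prove that accurate softmax heads must have sinks on tasks that require the head to switch off. These results concern representation and do not address training. Lemma A.4 below is a version of their principle for our model.

The closest work on dynamics is that of Guo et al. (2024a), from whom we take the task, the parameterization, and the mutual reinforcement hypothesis. Varre et al. (2026) train a value matrix and a score vector jointly against a single fixed target. For the logistic loss they prove a one-hot limit, with an $O(1/\log t)$ bound on the other weights. For the square loss they find only partial polarization, which is a precedent for the finite limit in Theorem 2(b). Vashisht and Ramaswamy (2026) study joint query-key and output-value dynamics under symmetry assumptions on the data. In our setting, active and dormant queries share the same values and pull them in opposite directions, and the data need no symmetry.

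Several of our tools are familiar. Logarithmic weight growth on separable data was analyzed by Soudry et al. (2018). Our Lyapunov functions are analogues of the balance laws between layers in Du et al. (2018). The equation for our constants is the positive definite matrix scaling problem of Marshall and Olkin (1968); see also O'Leary (2003). We prove the facts that we use.

### 1.2 Preliminaries and notations

**The task.** The vocabulary $\mathcal V$ has size $V$. It consists of a nonempty set $\mathcal T$ of triggers and a set $\mathcal N$ of $K\ge2$ non-triggers. After $v\in\mathcal N$, the next token is drawn from a distribution $p_v$. We take all $p_{vk}>0$, so that the logits $\log p_v$ used by the model are finite. After a trigger, the next token is a copy of the token before the trigger.

A *context* is a sequence $[\langle s\rangle,v_1,\dots,v_n]$ with $n\ge1$, and $M_k$ is the number of times $k$ occurs in it. It is a *bigram context* if $v_n\in\mathcal N$. Otherwise it is a *backcopy context* with target $y=v_{n-1}$. Contexts are drawn from a finitely supported distribution, and we only refer to contexts in its support.

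We write $\mathbb E_v$, $\mathbb E_{\mathcal N}$ and $\mathbb E_{\mathcal T}$ for unnormalized expectations over the events $v_n=v$, $v_n\in\mathcal N$ and $v_n\in\mathcal T$. Let $\pi_v=\mathbb E_v[1]$, and let $\rho_y$ be the probability of a backcopy context with target $y$.

**Assumption A.** Every backcopy target lies in $\mathcal N$, and $\pi_v,\rho_v>0$ for all $v\in\mathcal N$. For all $v,k\in\mathcal N$, there are two contexts ending in $v$ with different values of $M_k$.

The BB process satisfies this assumption when $v_1$ is drawn from a law with support $\mathcal N$ and the loss is averaged over positions $1,\dots,n_{\max}$, with $n_{\max}\ge2$. Indeed, triggers are then never adjacent, and every pair $(v_1,v_2)\in\mathcal N\times\mathcal V$ occurs.

**The model.** We use the reparameterized transformer of Guo et al. (2024a, Section 2.2), with parameters
$$\theta=(\alpha,\beta,\xi,\lambda)\in\mathbb R^{\mathcal N}\times\mathbb R^V\times\mathbb R^{\mathcal N}\times\mathbb R .$$
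A query $v\in\mathcal N$ has logit $\alpha_v$ on $\langle s\rangle$. A trigger query has logit $\lambda$ on the preceding position. All other attention logits are zero. The value of $\langle s\rangle$ is $\beta$, and the value of token $k$ is $\xi_ke_k$, with $\xi_k=0$ on $\mathcal T$. A fixed MLP adds $\log p_v$ at non-triggers. With $\circ$ denoting the entrywise product, the output logits are
$$\log p_v+\frac{e^{\alpha_v}\beta+M\circ\xi}{e^{\alpha_v}+n}\quad\text{if }v_n=v\in\mathcal N,\qquad\quad
\frac{\beta+M\circ\xi+(e^\lambda-1)\xi_ye_y}{e^\lambda+n}\quad\text{if }v_n\in\mathcal T. \tag{1}$$

Let $L=L_{\mathcal N}+L_{\mathcal T}$ be the population cross-entropy minus the Bayes risk, split by type of context. Adding a multiple of $\mathbf 1$ to $\beta$ does not change $L$, so gradient flow conserves the mean of $\beta$. **Throughout, we subtract this mean and take $\beta\in\mathbf 1^\perp$.** We write $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$ and $\|\cdot\|$ for the Euclidean norm.

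## 2 Extreme-token Phenomena under Joint Training

### 2.1 Full training produces attention sinks and value-state drains

We first define the constants in the limit laws. Fix a nonzero $\zeta\in\mathbb R^{\mathcal N}$ with nonnegative entries, and extend it by zero on $\mathcal T$. Put
$$Z=\Pi(M\circ\zeta),\qquad G_v=\operatorname{diag}(p_v)-p_vp_v^\top,\qquad H=\sum_{v\in\mathcal N}\pi_vG_v .$$
Let $B$ be the matrix with columns $B_v=G_v\mathbb E_v[Z]$, and let $J_v=\mathbb E_v[Z^\top G_vZ]$. Inverting $H$ on $\mathbf 1^\perp$, define
$$A=\operatorname{diag}(J)-B^\top H^{-1}B .$$
This $K\times K$ matrix measures the part of the context's contribution that no choice of sink value can cancel. By Lemma A.2, there is a unique positive vector $r^\star$ with
$$r_v^\star\,(Ar^\star)_v=\tfrac12\qquad\text{for all }v\in\mathcal N, \tag{2}$$
and the vector $\gamma^\star=-H^{-1}Br^\star$ is nonzero.

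**Theorem 1.** *Let Assumption A hold, and take $\zeta_k=1$ for all $k\in\mathcal N$. Consider the gradient flow $\dot\theta=-\nabla L(\theta)$ over all parameters. Let $\mathcal S$ be the set of initial points from which $L\to0$.*

**(a)** *(Convergence) The set $\mathcal S$ is open and contains $\{L<L_0\}$ for some $L_0>0$. For every $R$ there is $\lambda_0$ such that $\mathcal S$ contains all points with $\|(\alpha,\beta,\xi)\|\le R$ and $\lambda\ge\lambda_0$.*

*From every point of $\mathcal S$, the following hold as $t\to\infty$.*

**(b)** *(Attention sinks) For every $v\in\mathcal N$,*
$$\alpha_v(t)=\tfrac12\log t+\log\log t-\log r_v^\star+o(1).$$

**(c)** *(Value-state drains) $\sqrt t\,\beta(t)\to\gamma^\star\neq0$.*

**(d)** *(Sink-logits concentration) Let $\pi_{\min}=\min_v\pi_v$ and $p_{\min}=\min_{v,k}p_{vk}$, with $v$ ranging over $\mathcal N$. If $\mathbb E_{\mathcal N}\|Z-Z_0\|^2\le\delta^2\|Z_0\|^2$ for some $\delta>0$ and some fixed nonzero $Z_0\in\mathbf 1^\perp$, then*
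$$\lim_{t\to\infty}\ \min_{v,w\in\mathcal N}e^{\alpha_v(t)-\alpha_w(t)}\ \ge\ 1-\frac{3\delta}{\sqrt{\pi_{\min}p_{\min}}}.$$

**(e)** *(Backcopy parameters) For every $y\in\mathcal N$,*
$$\xi_y(t)=\log\big((V-1)\rho_y\,t\big)+o(1),\qquad \lambda(t)=2\log\log t+\log(\Lambda/2)+o(1),$$
*where*
$$\Lambda=\sum_{y\in\mathcal N}\mathbb E\Big[\,n+1-M_y+\frac1{V-1}\sum_{k\in\mathcal N\setminus\{y\}}M_k\ \Big|\ \text{backcopy with target }y\Big].$$

**(f)** *(Excess risk) $tL_{\mathcal N}\to K/4$ and $tL_{\mathcal T}\to K$.*

The proof is in Appendices A.2–A.5. Part (a) does not assume that a sink is present at the start: the initial sink logits may be very negative, and the initial sink value may be large. None of the limits in (b)–(f) depends on the initialization.

**The dormant phase sharpens faster than the active phase.** At a non-trigger $v$, the attention that misses $\langle s\rangle$ is asymptotic to $nr_v^\star/(\sqrt t\log t)$. At a trigger, the attention that misses the preceding token is asymptotic to $2n/(\Lambda\log^2t)$. The term $\log\log t$ in (b) comes from the interaction of the two sub-tasks. Copying drives the token values to size $\log t$, and the sink must suppress this extra factor.

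**Concentration is approximate.** The differences $\alpha_v-\alpha_w$ converge to $\log(r_w^\star/r_v^\star)$. By (2), these limits all vanish exactly when $A$ has constant row sums. Part (d) shows that they are small whenever the relative fluctuation of the counts is small.

### 2.2 Mutual reinforcement is sustained by fluctuating contexts

We now fix $\xi$ and train $(\alpha,\beta)$ on $L_{\mathcal N}$. We say the *counts are fixed* if all $\pi_v>0$ and the same pair $(n,M)$ is used in (1) for every bigram context. In that case $L_{\mathcal N}$ is the loss in Theorem 2 of Guo et al. (2024a), up to an additive constant.

**Theorem 2.** *Fix a nonzero $\xi\ge0$. Consider the gradient flow of $L_{\mathcal N}$ over $(\alpha,\beta)$, from any initial point.*

**(a)** *(Fluctuating counts: the sink keeps growing) Let Assumption A hold, and take $\zeta=\xi$. Then*
$$\alpha_v(t)=\tfrac12\log t-\log r_v^\star+o(1),\qquad \sqrt t\,\beta(t)\to\gamma^\star\ne0,\qquad tL_{\mathcal N}\to K/4 .$$
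*The bound in Theorem 1(d) also holds.*

**(b)** *(Fixed counts: the sink stalls) Let the counts be fixed, with $\mu=\Pi(M\circ\xi)/n\neq0$. Then*
$$I=\sum_{v\in\mathcal N}\Big(\alpha_v+\frac{e^{\alpha_v}}n\Big)-\frac12\|\beta-\mu\|^2$$
*is conserved. Moreover $\alpha(t)\to\alpha^\star\mathbf 1$ and $\beta(t)\to-ne^{-\alpha^\star}\mu$, where $\alpha^\star$ is the unique real solution of*
$$K\Big(\alpha^\star+\frac{e^{\alpha^\star}}n\Big)-\frac12\big(1+ne^{-\alpha^\star}\big)^2\|\mu\|^2=I. \tag{3}$$
*If $\alpha(0)=0$, $\beta(0)=0$ and $n\ge2$, the limiting attention weight on $\langle s\rangle$ is at most*
$$\max\Big\{n^{-1/2},\ \frac{\max_k\xi_k}{\sqrt{K\log n}}\Big\}.$$

The proof is in Appendices A.1, A.4 and A.5. Part (b) shows that the stationary family found by Guo et al. attracts every trajectory, and it identifies the point selected. It also shows that their logarithmic growth disappears once $\beta$ is trained. With fixed counts, one sink value cancels the context exactly. With fluctuating counts no such value exists, and part (a) shows that the growth returns.

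### 2.3 Some initializations never produce a sink

**Proposition 3.** *There is a BB task satisfying Assumption A for which the flow of Theorem 1 has $\max_v\alpha_v(t)<1$ for all $t$ and $\inf_tL>0$ in each of the following cases:*

**(a)** *the initial point is $\theta=0$;*

**(b)** *the initial point lies in a certain open set, which contains points with every value of $\lambda$.*

The proof is in Appendix B. Thus Theorem 1(a) cannot be extended to almost every initialization, and $\lambda_0$ must depend on $R$. In the example, triggers are rare. The head uses $\beta$ as an output bias for the backcopy task, which makes attention to $\langle s\rangle$ harmful at non-triggers.

## 3 Conclusions

We proved that attention sinks and value-state drains develop together along a single trajectory of the BB population loss, and we found their exact rates. Context fluctuations account for the term $\frac12\log t$ in the sink logit. The growth of the copied values accounts for the additional $\log\log t$.

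The results concern gradient flow in the reduced model of Guo et al., with its MLP fixed. The threshold $\lambda_0$ comes from a compactness argument and is not explicit. It remains open to quantify this threshold and to characterize the tasks that are learned from the origin.

## Appendix A: Proofs of Theorems 1 and 2

Positive constants $c,C$ may change from line to line. They may depend on the data and, in statements about a trajectory, on that trajectory. They never depend on $t$. Every flow below descends a smooth nonnegative loss, so
$$\int_0^t\|\dot\theta\|^2\le L(\theta(0)),\qquad \|\theta(t)-\theta(0)\|\le\sqrt{tL(\theta(0))}. \tag{4}$$
In particular, each flow exists for all $t\geq0$.

**Bigram contexts.** For a context ending in $v\in\mathcal N$, set
$$X=\Pi(M\circ\xi),\qquad s=\frac{e^{\alpha_v}}{e^{\alpha_v}+n},\qquad u=\frac{e^{\alpha_v}\beta+X}{e^{\alpha_v}+n},\qquad f_v(u)=\log\sum_kp_{vk}e^{u_k}-p_v^\top u .$$
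Then $L_{\mathcal N}=\mathbb E_{\mathcal N}[f_v(u)]$ and $\partial_{\alpha_v}u=s(\beta-u)$.

The Hessian of $f_v$ is the covariance matrix of a categorical distribution with full support. It is therefore positive definite on $\mathbf 1^\perp$ and has norm at most $1$. Also $f_v(0)=0$, $\nabla f_v(0)=0$, and $\nabla^2f_v(0)=G_v$. Hence, on $\mathbf 1^\perp$, the function $f_v$ has bounded sublevel sets and satisfies
$$\langle\nabla f_v(u),u\rangle\ge f_v(u),\qquad\|\nabla f_v(u)\|\le\|u\|,\qquad f_v(u)\asymp\|u\|^2\ \text{ on bounded sets}. \tag{5}$$

**Backcopy contexts.** Put $b=1/(e^\lambda+n)$ and $a=e^\lambda b$. By (1), the logit of the target $y$ exceeds that of $k\ne y$ by the margin
$$m_k=\xi_y-bD_k,\qquad D_k=(n+1-M_y)\xi_y+M_k\xi_k+\beta_k-\beta_y. \tag{6}$$
Note that $1\le M_y\le n-1$. The loss of the context is $g=\log(1+\sum_{k\neq y}e^{-m_k})$. With $q_k=e^{-m_k-g}$, we have $\partial g/\partial m_k=-q_k$ and $\sum_{k\ne y}q_k=1-e^{-g}$.

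**Two directional derivatives.** Define
$$\mathcal D_1=\sum_v\partial_{\alpha_v}-\beta\cdot\nabla_\beta,\qquad \mathcal D_2=\sum_v\partial_{\alpha_v}+\xi\cdot\nabla_\xi .$$
Since $\beta\cdot\nabla_\beta u=s\beta$ and $\xi\cdot\nabla_\xi u=u-s\beta$, we obtain
$$\mathcal D_1u=-su,\qquad \mathcal D_2u=(1-s)u,\qquad \mathcal D_1m_k=b(\beta_k-\beta_y),\qquad \mathcal D_2m_k=m_k+b(\beta_k-\beta_y). \tag{7}$$
Both derivatives of $u$ are multiples of $u$. This lets us use the convexity of $f_v$, although $L$ is not convex.

We next prove five lemmas.

**Lemma A.1.** *Let Assumption A hold. For every $v\in\mathcal N$ and every $\xi$, there are two contexts ending in $v$ with $\|X-X'\|\ge c\|\xi\|$. If $U_v$ is the maximum of $\|u\|$ over contexts ending in $v$, then*
$$\|\xi\|\le C(1+e^{\alpha_v})U_v,\qquad\|\beta\|\le C(1+e^{-\alpha_v})U_v .$$

*Proof.* Choose $k$ maximizing $|\xi_k|$, and two contexts ending in $v$ with $M_k\ne M_k'$. For $j\in\mathcal T$,
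$$(X-X')_k-(X-X')_j=(M_k-M'_k)\xi_k,$$
which proves the first claim. Every context ending in $v$ satisfies $\|e^{\alpha_v}\beta+X\|\le C(1+e^{\alpha_v})U_v$. Applying this to the two chosen contexts and subtracting gives the bound on $\xi$. The bound on $\beta$ then follows from $\|X\|\le C\|\xi\|$. ∎

**Lemma A.2.** *Under Assumption A, the matrix $A$ is positive definite, and*
$$r^\top Ar=\min_{\gamma\in\mathbf 1^\perp}\sum_v\mathbb E_v\big[(\gamma+r_vZ)^\top G_v(\gamma+r_vZ)\big], \tag{8}$$
*with the minimum attained at $\gamma=-H^{-1}Br$. Equation (2) has a unique positive solution. This solution is the global minimizer and the only critical point of $\frac12r^\top Ar-\frac12\sum_v\log r_v$ on the positive orthant. Moreover $\gamma^\star\ne0$.*

*Proof.* Completing the square gives (8). If (8) vanishes, then $\gamma+r_vZ=0$ in every context ending in $v$. By Lemma A.1, $Z$ is not constant on these contexts, so $r_v=0$. Thus $A$ is positive definite.

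The stated function is therefore strictly convex. It tends to $+\infty$ at infinity and at the boundary of the orthant, and its critical point equation is (2). Finally, for $j\in\mathcal T$,
$$(Br^\star)_j=-\sum_vr_v^\star\,p_{vj}\,\mathbb E_v\big[p_v^\top(M\circ\zeta)\big]<0,$$
so $\gamma^\star\neq0$. ∎

For the next lemma, let
$$L_\infty=L_{\mathcal N}+\sum_y\rho_y\log\big(1+(V-1)e^{-\xi_y}\big)$$
be the loss at $\lambda=+\infty$.

**Lemma A.3 (Global convergence).** *Consider either flow in Theorem 2, or the gradient flow of $L_\infty$ over $(\alpha,\beta,\xi)$ under Assumption A. From every initial point, $\beta$ stays bounded and the loss tends to zero.*

*Proof.* Write $\ell$ for the loss being minimized.

**Step 1. The sink value is bounded.** Since $\ell$ decreases, all the vectors $u$ are bounded. By (5) and (7), the function $\Psi=\sum_v\alpha_v-\frac12\|\beta\|^2$ satisfies
$$\dot\Psi=-\mathcal D_1\ell=\mathbb E_{\mathcal N}\big[s\langle\nabla f_v(u),u\rangle\big]\ge c\,\mathbb E_{\mathcal N}\big[s\|u\|^2\big]. \tag{9}$$
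Hence $\sum_v\alpha_v\ge\Psi(0)$ at all times. For every $v$ we also have $\|\beta\|\le C(1+e^{-\alpha_v})$. This follows from Lemma A.1, or directly from the formula for $u$ when $\xi$ is fixed. Choosing $v$ with the largest $\alpha_v$ shows that $\beta$ is bounded.

**Step 2. The gradient vanishes.** The first derivatives of $u$ are
$$\partial_{\alpha_v}u=s(\beta-u),\qquad\partial_\beta u=s\Pi,\qquad\partial_{\xi_k}u=(1-s)M_k\Pi e_k/n,$$
and $\partial_{\alpha_v}s=s(1-s)$. So the gradient and Hessian of $\ell$ are bounded along the trajectory. The function $\|\nabla\ell\|^2$ is then Lipschitz in $t$, and it is integrable by (4). Hence $\nabla\ell\to0$. As $\beta$ is bounded, $\mathcal D_1\ell\to0$, and (9) gives
$$s\|u\|^2\to0\quad\text{in every bigram context}. \tag{10}$$

**Step 3. The bigram loss has lower limit zero.** Suppose instead that $L_{\mathcal N}\ge c$ for all large $t$. At each such time some context has $\|u\|\ge c$, so (10) forces $\min_v\alpha_v\to-\infty$. Since $\sum_v\alpha_v\ge\Psi(0)$, we also have $\max_v\alpha_v\to+\infty$.

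The vector $\xi$ is bounded: either it is fixed, or we apply Lemma A.1 to the smallest $\alpha_v$. At each time, take a context ending in the token with the largest $\alpha_v$. Along these contexts $s\to1$, so $u\to0$ by (10), while
$$u-\beta=\frac{X-n\beta}{e^{\alpha_v}+n}\to0 .$$
Thus $\beta\to0$. Since $\|u\|\le\|\beta\|+C\|\xi\|$ and $L_{\mathcal N}\ge c$, it follows that $\|\xi\|\ge c$ for large $t$.

Consequently, every $v$ has a context with $\|X\|\ge c$. This follows from Lemma A.1, or from $X=n\mu$ when the counts are fixed. If $t$ is large and $\alpha_v\le0$, that context has $\|u\|\ge c$, and all contexts ending in $v$ have $s\asymp e^{\alpha_v}$. Therefore
$$\dot\alpha_v=\mathbb E_v\big[s\langle\nabla f_v(u),u-\beta\rangle\big]\ge e^{\alpha_v}\big(c-C\|\beta\|\big)>0 .$$
So every $\alpha_v$ is bounded below, a contradiction.

**Step 4. Conclusion.** Take $t_j\to\infty$ with $L_{\mathcal N}(t_j)\to0$. For the flows of Theorem 2, monotonicity of the loss finishes the proof. For $L_\infty$, (5) gives $\nabla_\xi L_{\mathcal N}(t_j)\to0$. Step 2 then gives
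$$\frac{\rho_y(V-1)}{e^{\xi_y(t_j)}+V-1}\to0\quad\text{for every }y .$$
Hence $L_\infty(t_j)\to0$, and monotonicity again finishes the proof. ∎

**Lemma A.4 (Small loss forces a sink).** *Let Assumption A hold. Along any sequence of parameters with $L\to0$, we have $\beta\to0$, and every $\alpha_v$, every $\xi_y$ with $y\in\mathcal N$, and every margin $m_k$ tends to $+\infty$.*

*Proof.* The loss of each context tends to zero, so $u\to0$ and $m_k\to\infty$. Suppose $\xi$ is bounded along a subsequence. There $m_k=b(\beta_y-\beta_k)+O(1)$. For distinct $y,k\in\mathcal N$, a context with target $y$ eventually forces $\beta_y>\beta_k$, and one with target $k$ forces the reverse. This contradiction shows that $\|\xi\|\to\infty$.

Lemma A.1 now gives $\alpha_v\to\infty$ and then $\beta\to0$. For $j\in\mathcal T$, (6) becomes
$$m_j=\big(1-b(n+1-M_y)\big)\xi_y+o(1).$$
The coefficient of $\xi_y$ lies in $(0,1)$, so $\xi_y\to\infty$. ∎

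**Lemma A.5.** *Let $\Phi\in C^1(\mathbb R^d)$ have a single critical point $\eta^\star$, which is its global minimizer. If $\eta(\tau)$ is bounded and $d\eta/d\tau=-\nabla\Phi(\eta)+o(1)$ as $\tau\to\infty$, then $\eta\to\eta^\star$.*

*Proof.* Fix a compact set containing the path, and fix $\delta>0$. On the part of this set where $\Phi\ge\Phi(\eta^\star)+\delta$, we have $\|\nabla\Phi\|\ge c$. There $d\Phi/d\tau\le-c^2/2$ for large $\tau$. So the path eventually enters $\{\Phi\le\Phi(\eta^\star)+\delta\}$ and stays in it. Since $\delta$ is arbitrary, every limit point minimizes $\Phi$ and hence equals $\eta^\star$. ∎

### A.1 Proof of Theorem 2(b): Fixed counts

Here the context ending in $v$ has sink weight $s_v$ and $u=\mu+s_v(\beta-\mu)$. Thus
$$(\beta-\mu)\cdot\nabla_\beta u=s_v(\beta-\mu)=\Big(1+\frac{e^{\alpha_v}}n\Big)\partial_{\alpha_v}u .$$
It follows that
$$\dot I=-\sum_v\Big(1+\frac{e^{\alpha_v}}n\Big)\partial_{\alpha_v}L_{\mathcal N}+(\beta-\mu)\cdot\nabla_\beta L_{\mathcal N}=0 .$$

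By Lemma A.3, $\beta$ is bounded and $s_v(\mu-\beta)\to\mu\neq0$. So each $\alpha_v$ is bounded below. Conservation of $I$ then bounds each $\alpha_v$ above.

At any limit point, $s_v(\mu-\beta)=\mu$ for all $v$. Hence the $\alpha_v$ share one value $\alpha^\star$, and $\beta=-ne^{-\alpha^\star}\mu$. Substituting into $I$ gives (3). The left side of (3) increases strictly from $-\infty$ to $+\infty$. The bounded trajectory therefore has exactly one limit point, and it converges.

Finally, start from zero and let $s^\star=(1+ne^{-\alpha^\star})^{-1}$. Equation (3) reads
$$K\Big(\alpha^\star+\frac{e^{\alpha^\star}-1}n\Big)=\frac{\|\mu\|^2}2\big((s^\star)^{-2}-1\big).$$
The right side is positive, so $\alpha^\star>0$ and $2K\alpha^\star(s^\star)^2\le\|\mu\|^2$. If $s^\star>n^{-1/2}$, then $e^{\alpha^\star}\ge ns^\star>\sqrt n$, and so $(s^\star)^2\le\|\mu\|^2/(K\log n)$. The claim follows from $\|\mu\|\le\max_k\xi_k$. ∎

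### A.2 Proof of Theorem 1(a): Convergence

**Step 1. Small loss implies convergence.** By Lemma A.4, there is $L_0>0$ such that on $\{L<L_0\}$,
$$\alpha_v\ge0,\quad s\ge\tfrac34,\quad\|\beta\|\le\tfrac14,\quad\xi_y\ge1,\quad m_k\ge2,\quad g\le1 \tag{11}$$
for all $v,y\in\mathcal N$ and all contexts. The flow cannot leave this sublevel set. On it, (7) gives $(\mathcal D_1+\mathcal D_2)u=(1-2s)u$ and $(\mathcal D_1+\mathcal D_2)m_k\ge1$. Therefore
$$-(\mathcal D_1+\mathcal D_2)L\ge\tfrac12L_{\mathcal N}+\mathbb E_{\mathcal T}[1-e^{-g}]\ge\tfrac12L .$$
The left side is at most $C(1+\|\xi\|)\|\nabla L\|$, and $\|\xi\|\le C\sqrt{1+t}$ by (4). Hence $\dot L=-\|\nabla L\|^2\le-cL^2/(1+t)$, which forces $L\to0$.

So $\mathcal S$ consists of the points whose trajectories enter the open set $\{L<L_0\}$. By continuous dependence on initial conditions, $\mathcal S$ is open.

**Step 2. Large $\lambda$ leads to small loss.** Put $\omega=e^{-\lambda}$, so that $b=\omega/(1+n\omega)$. By (6), $L$ extends smoothly across $\omega=0$, where it equals $L_\infty$. In these coordinates the flow is
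$$(\dot\alpha,\dot\beta,\dot\xi)=-\nabla_{\alpha,\beta,\xi}L,\qquad\dot\omega=-\omega^2\partial_\omega L .$$
The hyperplane $\omega=0$ is invariant and carries the gradient flow of $L_\infty$. By Lemma A.3, each of its trajectories enters $\{L<L_0\}$ in finite time. The initial points with this property form an open set, which thus contains the compact set $\{\|(\alpha,\beta,\xi)\|\le R\}\times\{0\}$. It therefore contains $\{\|(\alpha,\beta,\xi)\|\le R\}\times[0,e^{-\lambda_0}]$ for some $\lambda_0$. Step 1 completes the proof. ∎

### A.3 Proof of Theorem 1(e): Backcopy parameters

Fix a trajectory starting in $\mathcal S$. Lemma A.4 applies along it, and we consider only times at which (11) holds. By Lemma A.1 and (5),
$$\|\beta\|+\|\xi\|e^{-\alpha_v}+\|u\|\le C\sqrt{L_{\mathcal N}}. \tag{12}$$

**Step 1. The quantity $e^\lambda$ outgrows the values.** Since $\partial_\lambda m_k=abD_k$,
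$$\frac d{dt}e^\lambda=\mathbb E_{\mathcal T}\Big[a^2\sum_{k\ne y}q_kD_k\Big]. \tag{13}$$
By (6) and (11), $D_k\ge2\xi_y-\frac12\ge\xi_y$. So $\lambda$ increases, and $a\ge c$. On the other hand, (7) gives $\mathcal D_2L_{\mathcal N}\ge0$ and $\mathcal D_2m_k\le\xi_y$. Hence
$$\frac d{dt}\Big(\sum_v\alpha_v+\frac12\|\xi\|^2\Big)=-\mathcal D_2L\le\mathbb E_{\mathcal T}\Big[\sum_{k\ne y}q_k\xi_y\Big]\le C\frac d{dt}e^\lambda .$$
Integrating gives $e^\lambda\ge c\|\xi\|^2-C$. As $\|\xi\|\to\infty$, we conclude that $b\to0$, $a\to1$, and $bD_k\to0$.

**Step 2. The loss is $O(1/t)$.** Put $\nu_y=(V-1)\rho_y$. Step 1 gives $q_k=(1+o(1))e^{-\xi_y}$. Also $\partial_{\xi_j}m_k=1\{j=y\}+O(b)$ and $\nabla_\beta m_k=O(b)$. Therefore
$$L_{\mathcal T}=(1+o(1))\sum_y\nu_ye^{-\xi_y},\qquad-\partial_{\xi_y}L_{\mathcal T}=\nu_ye^{-\xi_y}+o(L_{\mathcal T}),\qquad\nabla_\beta L_{\mathcal T}=o(L_{\mathcal T}). \tag{14}$$
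By (5) and (12),
$$\|\nabla_\xi L_{\mathcal N}\|\le C\sqrt{L_{\mathcal N}}\,\max_ve^{-\alpha_v}\le CL_{\mathcal N}/\|\xi\|=o(L_{\mathcal N}).$$
Thus
$$\dot\xi_y=\nu_ye^{-\xi_y}+o(L). \tag{15}$$
Moreover $-\mathcal D_1L\ge\frac34L_{\mathcal N}-o(L_{\mathcal T})$, by (7), (11) and (14). For large $t$ we obtain
$$C\|\nabla L\|\ge\sum_y\dot\xi_y-\mathcal D_1L\ge\tfrac12L .$$
Hence $\dot L\le-cL^2$, and $L=O(1/t)$.

**Step 3. Asymptotics of $\xi$.** Let $\tau=\log t$ and $\eta=\xi_y-\log t$. By (15) and Step 2,
$$\frac{d\eta}{d\tau}=\nu_ye^{-\eta}-1+o(1).$$
For large $\tau$, the right side is positive when $\eta\le\log\nu_y-1$ and negative when $\eta\ge\log\nu_y+1$. So $\eta$ is bounded. Lemma A.5 with $\Phi(\eta)=\nu_ye^{-\eta}+\eta$ gives $\eta\to\log\nu_y$. By (14), we also get $tL_{\mathcal T}\to K$, which is the second claim of Theorem 1(f).

**Step 4. Asymptotics of $\lambda$.** We now have
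$$q_k=\frac{1+o(1)}{\nu_yt},\qquad D_k=\big(n+1-M_y+M_k1\{k\in\mathcal N\}\big)\log t+O(1).$$
Substituting into (13) gives $\frac d{dt}e^\lambda=(\Lambda+o(1))\,t^{-1}\log t$. Integrating gives $e^\lambda=(\Lambda/2+o(1))\log^2t$. ∎

### A.4 Proof of Theorems 1(b), (c), (f) and 2(a): Attention sinks and value-state drains

We treat both flows together. Set $\sigma(t)=\log t$ for Theorem 1 and $\sigma(t)=1$ for Theorem 2(a).

**Step 1. Common estimates.** Both flows eventually satisfy (12), and
$$\alpha_v\to\infty,\qquad\xi/\sigma\to\zeta,\qquad L_{\mathcal N}=O(1/t),\qquad\dot\alpha=-\nabla_\alpha L_{\mathcal N},\qquad\dot\beta=-\nabla_\beta L_{\mathcal N}+O(1/t). \tag{16}$$
For Theorem 1, this was shown in Appendix A.3. For Theorem 2(a), Lemma A.3 gives $u\to0$. Since $\xi\ne0$, Lemma A.1 gives $\alpha_v\to\infty$, $\beta\to0$, and (12). For large $t$ we then have $C\|\nabla_{\alpha,\beta}L_{\mathcal N}\|\ge-\mathcal D_1L_{\mathcal N}\ge\frac12L_{\mathcal N}$. Hence $L_{\mathcal N}=O(1/t)$.

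**Step 2. Rescaling.** Define
$$r_v(t)=\sqrt t\,\sigma e^{-\alpha_v},\qquad\gamma(t)=\sqrt t\,\beta .$$
Both are bounded, by (12) and (16). We have $u-\beta=se^{-\alpha_v}(X-n\beta)$, with $s\to1$ and $(X-n\beta)/\sigma\to Z$. Together with a Taylor expansion of $\nabla f_v$ at zero, this gives
$$\sqrt t\,(u-\beta)=r_vZ+o(1),\qquad\sqrt t\,\nabla f_v(u)=G_v(\gamma+r_vZ)+o(1). \tag{17}$$
By (16), $\dot\alpha_v=\mathbb E_v[s\langle\nabla f_v(u),u-\beta\rangle]$ and $\dot\beta=-\mathbb E_{\mathcal N}[s\nabla f_v(u)]+O(1/t)$. Inserting (17) and using $t\dot\sigma/\sigma\to0$, we get
$$t\,\frac d{dt}\log r_v=\frac12-r_v\big(B_v^\top\gamma+J_vr_v\big)+o(1), \tag{18}$$
$$\dot\gamma=-H\gamma-Br+o(1). \tag{19}$$

**Step 3. The sink value tracks the sink logits.** By (18), $\dot r=O(1/t)$. So $w=\gamma+H^{-1}Br\in\mathbf 1^\perp$ satisfies $\dot w=-Hw+o(1)$, by (19). Since $H$ is positive definite on $\mathbf 1^\perp$, variation of constants gives $w\to0$. With $\tau=\log t$, equation (18) becomes
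$$\frac d{d\tau}\log r_v=\frac12-r_v(Ar)_v+o(1). \tag{20}$$

**Step 4. Convergence of the rescaled logits.** The vector $r$ is bounded. For large $\tau$, the right side of (20) is therefore at least $\frac14$ whenever $r_v$ is below a small constant. Thus $\eta=(\log r_v)_v$ is bounded below as well as above. Equation (20) says that $d\eta/d\tau=-\nabla\Phi(\eta)+o(1)$, where
$$\Phi(\eta)=\tfrac12(e^\eta)^\top Ae^\eta-\tfrac12\sum_v\eta_v .$$
Lemmas A.2 and A.5 give $r\to r^\star$. Step 3 then gives $\gamma\to\gamma^\star$. By the definition of $r$,
$$\alpha_v=\tfrac12\log t+\log\sigma-\log r_v^\star+o(1).$$
Finally, $f_v(u)=\frac12u^\top G_vu+O(\|u\|^3)$. By (17), (8) and (2),
$$tL_{\mathcal N}\to\tfrac12(r^\star)^\top Ar^\star=K/4 .$$
This proves Theorems 1(b), (c), (f) and the limits in Theorem 2(a). ∎

### A.5 Proof of Theorem 1(d): Sink-logits concentration

The argument works for any admissible $\zeta$, so it also covers Theorem 2(a). Let $r_-$ and $r_+$ be the smallest and largest entries of $r^\star$. The limit to be bounded is $r_-/r_+$, and we may assume $r_-<r_+$.

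Let $\bar r\le r_+$ be the geometric mean of the entries of $r^\star$. The logarithmic term in Lemma A.2 takes the same value at $r^\star$ and at $\bar r\mathbf 1$. Minimality of $r^\star$, followed by (8) with $\gamma=-Z_0$, gives
$$(r^\star)^\top Ar^\star\le\bar r^2\,\mathbf 1^\top A\mathbf 1\le r_+^2\delta^2\|Z_0\|^2 .$$
For $x\perp\mathbf 1$, we have $x^\top G_vx=\min_{z\in\mathbb R}\sum_kp_{vk}(x_k-z)^2\ge p_{\min}\|x\|^2$. By (8) and the triangle inequality,
$$\Big(\sum_v\pi_v\|\gamma^\star+r^\star_vZ_0\|^2\Big)^{1/2}\le\big(p_{\min}^{-1/2}+1\big)\,r_+\delta\|Z_0\| .$$
Keeping only two indices that attain $r_-$ and $r_+$, the left side is at least $\sqrt{\pi_{\min}/2}\,(r_+-r_-)\|Z_0\|$. Hence $1-r_-/r_+\le2\sqrt2\,\delta/\sqrt{\pi_{\min}p_{\min}}$, which implies the claim. ∎

## Appendix B: Proof of Proposition 3

Let $\mathcal T=\{0\}$, $\mathcal N=\{1,2\}$, and $p_1=p_2=(\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2)$. Contexts have length $n=2$, with $v_1$ uniform on $\mathcal N$ and $v_2\sim p_{v_1}$. Assumption A holds. Each bigram context has probability $(1-\varepsilon)/4$, and each backcopy context has probability $\varepsilon/2$.

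In this appendix, constants do not depend on $\varepsilon$, which is taken small enough. By Lemma A.4, it suffices to prove that $\max_v\alpha_v(t)<1$ for all $t$.

Put $h=\frac12(u_1+u_2)-u_0$, $d=\frac12(u_1-u_2)$, and $\kappa=\frac12(\beta_1+\beta_2)-\beta_0$. Then
$$f_v(u)=F(h,d):=\log Q+\varepsilon h,\qquad Q=\varepsilon e^{-h}+(1-\varepsilon)\cosh d,$$
and
$$\partial_hF=\frac{\varepsilon(1-\varepsilon)(\cosh d-e^{-h})}Q,\qquad\partial_dF=\frac{(1-\varepsilon)\sinh d}Q. \tag{21}$$

### B.1 Proof of Proposition 3(a): The origin

Exchanging tokens $1$ and $2$ is an isometry that preserves $L$. So the trajectory from the origin has $\alpha_1=\alpha_2=:\alpha$, $\xi_1=\xi_2=:\xi$, and $\beta_1=\beta_2$. Each of the scalars $(\alpha,\kappa,\xi,\lambda)$ moves at a fixed positive multiple of minus the corresponding partial derivative of
$$L=\frac{1-\varepsilon}2\big[F(h,d)+F(h,0)\big]+\varepsilon\log\big(1+e^{-a\xi}+e^{-a\xi-b\kappa}\big),$$
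where $d=(1-s)\xi/2$ and $h=s\kappa+d$. Initially $L=\varepsilon\log3$.

Suppose the trajectory first leaves $W=\{\alpha<1,\ \kappa>-1,\ |\xi|<1\}$ at a finite time $t_2$.

**Step 1. The token values stay small.** On the closure of $W$ we have $h\ge-\frac32$, $|d|\le\frac12$, $1-s\ge c$, and $Q\asymp1$. By (21), $\partial_\xi L=\chi\xi+O(\varepsilon)$ for some $\chi\ge c$. Hence $|\xi|\le C\varepsilon$ on $[0,t_2]$.

**Step 2. The sink value becomes a bias.** Near the origin, (21) gives $\partial_\kappa L=\varepsilon\big(-\frac19+O(\|\theta\|)\big)$. So $\partial_\kappa L\le-\varepsilon/10$ on a closed ball around the origin that lies in $W$ and has radius independent of $\varepsilon$. In this ball $\dot\kappa\ge c\varepsilon$, so the trajectory reaches its boundary at a time $t_1<t_2$. The decrease of the loss by then is
$$\int_0^{t_1}\|\nabla L\|\,\|\dot\theta\|\,dt\ge c\varepsilon .$$
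On $[t_1,t_2]$ we thus have $L_{\mathcal T}\le\varepsilon(\log3-c)$. By Step 1, $\log(2+e^{-b\kappa})\le\log3-c+C\varepsilon$. Since $0<b<\frac12$, this implies $\kappa\ge c$ on $[t_1,t_2]$.

**Step 3. The sink logit cannot reach $1$.** By Steps 1 and 2, the exit must occur through $\alpha=1$. At that time $h\ge c$, so (21) gives $\partial_hF\ge c\varepsilon$ at both $(h,d)$ and $(h,0)$. Also
$$\partial_\alpha h=s(1-s)(\kappa-\xi/2)\ge c,\qquad\partial_\alpha d=O(\varepsilon),\qquad\partial_dF=O(\varepsilon).$$
Hence $\partial_\alpha L\ge c\varepsilon-C\varepsilon^2>0$, and $\dot\alpha(t_2)<0$. This is impossible at the first time $\alpha$ reaches $1$. ∎

### B.2 Proof of Proposition 3(b): An open set

We return to the full parameter space. Suppose that $\alpha_v=1$ for some $v$ and that $L\le\varepsilon\log3$. Both contexts ending in $v$ then have $F(h,d)\le C\varepsilon$.

Concavity of the logarithm gives $F\ge(1-\varepsilon)\log\cosh d$, so $d=O(\sqrt\varepsilon)$ in both contexts. Their values of $d$ differ by $\bar\xi/(e+2)$, where $\bar\xi=(\xi_1+\xi_2)/2$. Hence $\bar\xi=O(\sqrt\varepsilon)$.

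Next, $F\ge\log(1-\varepsilon)+\varepsilon h$ gives $h\le C$. The context containing both tokens $1$ and $2$ has $h=(e\kappa+\bar\xi)/(e+2)$. So $\kappa\le C_1$ for a constant $C_1>0$.

The backcopy loss is convex in the margins. Averaging the margins of the two backcopy contexts gives
$$L_{\mathcal T}\ge\varepsilon\log\big(1+e^{-a\bar\xi}+e^{-a\bar\xi-b\kappa}\big)\ge\varepsilon\big(\log(2+e^{-C_1})-C\sqrt\varepsilon\big).$$
Fix $\ell_0$ with $\log2<\ell_0<\log(2+e^{-C_1})$. For small $\varepsilon$, we have shown that $L\ge\varepsilon\ell_0$ whenever $\max_v\alpha_v=1$. Since the loss decreases, no trajectory leaves the open set
$$\mathcal U=\{\max_v\alpha_v<1,\ L<\varepsilon\ell_0\}.$$

It remains to find a point of $\mathcal U$ with a prescribed $\lambda$. Take $\xi=0$ and $\beta=\kappa\,\Pi(0,1,1)^\top$, with $\kappa$ so large that $\log(2+e^{-b\kappa})<\ell_0$. As $\alpha_1,\alpha_2\to-\infty$, we have $L_{\mathcal N}\to0$, while $L_{\mathcal T}=\varepsilon\log(2+e^{-b\kappa})$ does not change. These points therefore eventually lie in $\mathcal U$. ∎
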